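# Per-Cell Optimality Limits Tractable Strategy-Proof Base Station Association to a $1/W$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink OFDMA network with $N$ users and $W$ base stations (BSs), in which channel gains are private information. Call a mechanism *cell-efficient* if each BS allocates its resources optimally among the users associated with it. Associating all users with the best single BS is cell-efficient, strategy-proof and tractable, and it yields $1/W$ of the optimal throughput. We prove that this is essentially the best possible. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every fixed $\epsilon>0$ and $2\le W\le N^{1/15}$, no polynomial-time, cell-efficient, strategy-proof mechanism guarantees a fraction $(1+\epsilon)/W$. The result holds with equal power and with water-filling. It allows arbitrary taxes, admission control, and randomization that is strategy-proof for every outcome of the coins. The hard networks have $3N^2$ channels per BS and gains with polynomially many bits.

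**Index Terms:** Mechanism Design, Base Station Association, OFDMA, Computational Complexity, Approximation Bounds, VC Dimension

## I. Introduction

Resource management in a multi-cell network is commonly organized in two layers. The upper layer associates users with BSs. In the lower layer, each BS divides its channels and power among its own users. On orthogonal bands the lower problem is easy, and solving it optimally appears to be a harmless design choice.

Hong and Garcia [1] studied this architecture when users can misreport their channels. They showed that the joint problem is NP-hard, and sought a tractable strategy-proof mechanism with a constant throughput guarantee. They proposed to run the Vickrey-Clarke-Groves (VCG) mechanism at each BS and let the users choose their BSs. Every Nash equilibrium (NE) of the resulting game achieves half of the optimal throughput. Their proof of truthfulness, however, holds the association fixed. A user can still profit from a false report that changes the association (Example 1 below).

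This leaves open whether some other association rule, with some other taxes, provides all of the following:

1. optimal allocation inside each cell;
2. strategy-proofness of the entire mechanism;
3. a constant fraction of the optimal throughput in polynomial time.

We show that none does, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### A. Literature Review

The optimal throughput of a cell is monotone and submodular in its set of users [1]; see also [2]. Without incentive constraints, Vondrák's algorithm [3] therefore approaches a fraction $1-1/e$ of the optimum.

One line of hardness results for truthful mechanisms concerns rules that optimize over a fixed range of outcomes. Nisan and Ronen [4] showed that truthfulness with VCG payments essentially forces this form. Papadimitriou, Schapira and Singer [5] introduced the VC dimension as a tool for such rules, and [6], [7] developed it for auctions. Lavi, Mu'alem and Nisan [8] derive a similar structure from global axioms, including independence of irrelevant alternatives. See [9] for a recent account.

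A second line, due to Dobzinski [10] and Dobzinski and Vondrák [11], makes no structural assumption. It encodes a hard problem in one bidder's valuation and forces the mechanism to solve it. Our users have much simpler valuations. With equal power they are additive within each BS, and demand queries are easy. Indeed, the mechanism of Assadi, Kesselheim and Singla [12] then guarantees a fraction $\Omega(1/(\log\log m)^2)$, where $m$ is the total number of channels. That mechanism is not cell-efficient. A polynomial lower bound for this problem must therefore use an additional property, and we use only optimality inside each cell.

Our proof borrows the single-bidder viewpoint from [10], [11], the embedding of vertex cover in a shattered set from [7], and weak monotonicity from [8]. It also uses isolation by random weights [13], a hitting-set argument as in [14], and counting in the spirit of sample compression [15].

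### B. Contributions

- For $2\le W\le N^{1/15}$, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we determine the best guarantee of polynomial-time, cell-efficient, universally strategy-proof mechanisms. It is $1/W$, up to any factor $1+\epsilon$. In particular, the factor $1/2$ sought in [1] is unattainable in this class already with three BSs.
- We assume nothing about the taxes or the form of the association rule. A user outside a cell may influence that cell arbitrarily.
- The proof rests on a dichotomy. Either the mechanism solves vertex cover, or the membership of a cell reveals little about which of its members prefer that cell.

Section II gives the model and the main theorem. Section III constructs the hard networks, and Section IV proves the theorem. Section V discusses its scope, and Section VI concludes. Three supporting lemmas are proved in the Appendix.

*Notations:* For a vector $x$ and a set $A$ of indices, $x(A)=\sum_{k\in A}x_k$. Logarithms are natural.

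## II. System Model and Problem Formulation

### A. The Network

Each of the $W$ BSs has its own $K$ channels and a power budget $K$. Bandwidths, noise powers, BS weights and the capacity gap all equal $1$. This is a special case of the model in [1].

User $i$ privately knows its gain $g_i^k\ge0$ on each channel $k$. Gains are rational numbers written in binary. Each user is associated with at most one BS. The set $S_w$ of users associated with BS $w$ is its *cell*. We allow a user to be refused admission, which only enlarges the class of mechanisms.

A BS assigns each channel to at most one member of its cell. If user $i$ receives the set of channels $X_i$, its *bundle*, then its rate is
$$r_i=\sum_{k\in X_i}\log\left(1+g_i^kp^k\right).$$
As in [1], there are two versions of the problem. Under *channel assignment* (CA), all powers $p^k$ equal $1$. Under *channel assignment and power allocation* (CAPA), each BS may divide its budget freely. In either version, $R_w(S)$ is the largest sum rate that BS $w$ can give to a cell $S$, and
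$$\mathrm{OPT}=\max\Big\{\sum_wR_w(S_w):\ S_1,\dots,S_W\text{ disjoint}\Big\}.$$

### B. Mechanisms

A mechanism maps the reported gains to cells, bundles, powers and real-valued taxes $T_i$. A user's utility is its true rate minus its tax. A deterministic mechanism is

- *strategy-proof* if a truthful report maximizes each user's utility, whatever the others report;
- *cell-efficient* if every BS $w$ attains $R_w(S_w)$ for the reported gains, with ties broken in any way.

A randomized mechanism is *universally strategy-proof* if it is strategy-proof for every outcome of its coins. Likewise, we require cell efficiency, and a fixed polynomial bound on the time to compute the association, for every outcome of the coins. Throughput is measured in expectation. Taxes need not be efficiently computable.

**Example 1.** Take two users and two BSs with one channel each. The rates at the two BSs, in bits, are $(2,3)$ for user 1 and $(3,2)$ for user 2. In the game of [1], a user's utility is its marginal contribution to its cell.

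Suppose user $i$ starts at BS $i$. Each user has utility $2$ and would get $1$ by moving, so the dynamic mechanism of [1] stays there. If user 1 instead reports $(0,3)$, the only pure NE has user 1 at BS 2 and user 2 at BS 1. User 1 then has true rate $3$ and pays no tax, so the false report is profitable. ∎

### C. The Main Result

**Proposition 1.** *Under CA or CAPA, a deterministic, polynomial-time, cell-efficient, strategy-proof mechanism achieves $\mathrm{OPT}/W$.*

*Proof:* Associate all users with a BS maximizing $R_w(\{1,\dots,N\})$, and allocate optimally there. These $W$ quantities are logarithms of efficiently computable rationals, and their sum is at least $\mathrm{OPT}$. The rule maximizes reported throughput over a fixed set of outcomes, so VCG taxes make it strategy-proof. ∎

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\epsilon>0$, and let $W=W(N)$ satisfy $2\le W\le N^{1/15}$ for all large $N$. Under CA or CAPA, consider any polynomial-time, cell-efficient, universally strategy-proof mechanism. For infinitely many $N$, there is a network with $N$ users, $W$ BSs and $K=3N^2$ channels per BS on which its expected throughput is less than*
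$$\frac{1+\epsilon}{W}\,\mathrm{OPT}.$$

**Corollary 1.** *Under the same complexity assumption, no such mechanism guarantees $\mathrm{OPT}/2$ for any fixed $W\ge3$. In particular, for such $W$, none always outputs a pure NE of the association game of [1]. If $W$ is unrestricted, none guarantees $2N^{-1/15}\,\mathrm{OPT}$ for all large $N$.*

The second statement uses [1, Theorem 3], by which every pure NE achieves $\mathrm{OPT}/2$. The third takes $W=\lfloor N^{1/15}\rfloor$ and $\epsilon=1/2$.

## III. Construction of the Hard Networks

Throughout, $N$ is sufficiently large and, without loss of generality, $\epsilon\le1$. The coins of the mechanism are fixed until the end of Section IV. Set
$$Q=\lceil N^{0.3}\rceil,\qquad d=\lceil N^{0.02}\rceil,\qquad M=5Q^2,\qquad D=N^3,$$
$$\kappa=2^{-N},\qquad \delta=2^{-N^5},\qquad \xi=\delta^2.$$

### A. From Rates to Additive Values

At high signal-to-noise ratios, water-filling is very close to equal power. This lets us treat CA and CAPA together. A *value* is a multiple of $\xi$ in $[0,N^5]$. A *profile* gives each user $i$ a vector $v_i$ of values, one for each channel. The *welfare* of an outcome is $\sum_iv_i(X_i)$.

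**Lemma 1.** *Values can be encoded by integer gains of polynomial length so that the following hold on encoded profiles.*

1. *Each channel of a nonempty cell goes to a member with the largest reported value for it.*
2. *There are payments $t_i$ such that no user can increase $v_i(X_i)-t_i$ by more than $\xi$ by misreporting its values.*
3. *In every cell-efficient outcome, the throughput divided by $N^9$ is within $1$ of the welfare.*

From now on we work with values.

### B. Channels and Stability

At each BS we designate:

- a *private* channel and a *control* channel for each user;
- a *pair* channel for each unordered pair of users;
- one *guard* channel;
- a *probe* channel for each ordered pair $(i,l)$, where $i=l$ is allowed.

This uses at most $3N^2$ channels. The remaining channels have value $0$ for everyone.

On probe $(i,l)$ of BS $w$, user $i$ has a value $\rho^w_{il}\in(0,\kappa)$. If $l\ne i$, user $l$ has value $\kappa$. All other users have value $0$. The numbers $\rho^w_{il}$ are independent and uniform among the multiples of $\xi$ in $(0,\kappa)$.

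The *position* of a user is its BS together with the cell of that BS. Not being admitted counts as one further position. User $i$ receives probe $(i,l)$ of BS $w$ exactly when $i\in S_w$ and either $l=i$ or $l\notin S_w$. Hence its position and the set of probes $(i,\cdot)$ that it receives determine each other.

A profile is *regular* if its probe values are as above and every other value has the form $x+x'\xi$, with $x$ an integer and $x'\in\{-1,0,1,2\}$. All profiles constructed below are regular.

A *move* changes one user's report from $v_i$ to $v_i'$, with both profiles regular. We write $\Delta=v_i'-v_i$, and let $X$ and $X'$ be the mover's bundles before and after the move. Adding the two incentive constraints from Lemma 1 gives
$$\Delta(X')\ge\Delta(X)-2\xi.\tag{1}$$

**Lemma 2.** *With probability at least $1-2^{-N}$ over $\rho$, every move with*
$$\Delta(X')\le\Delta(X)+\delta/2\tag{2}$$
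*preserves the mover's position.*

Call such a $\rho$ *good*. Two kinds of move always satisfy (2):

- A *tiny* move changes each value by at most $2\xi$.
- A *favorable* move raises values only on $X$ and lowers values only outside $X$.

### C. The Random Network

Let $\sigma=\epsilon/4$, $\mu=\sigma/W$ and $q=Q/(2N)$. Draw independent bits $b_i^w$, each equal to $1$ with probability $\mu$. Independently, make each user *strong* with probability $q$, and *ordinary* otherwise. Let $\mathcal Q$ be the set of strong users.

In the *base profile*, the value of user $i$ for its own private channel at BS $w$ is
$$b_i^w\ \text{ if $i$ is ordinary},\qquad 3M+2b_i^w\ \text{ if $i$ is strong}.$$
All other non-probe values are $0$. A user is *well placed* if it is associated with a BS $w$ for which $b_i^w=1$.

Strong users will contribute a negligible share of the welfare. Incentives nevertheless prevent the mechanism from ignoring their preferences.

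**Lemma 3.** *Fix all the random choices except whether user $i$ is strong. If $i$ is well placed when ordinary, then it is well placed when strong.*

*Proof:* For the move from ordinary to strong, $\Delta(X)=3M+1$. If the strong user is not well placed, then $\Delta(X')\le3M$, contradicting (1). ∎

## IV. The Limits of a Tractable Association Rule

Let $c$ be a constant large enough that, with its coins fixed, the mechanism's association on our encoded profiles is computed by a circuit of size $N^{c-1}$. Consider the following condition on $N$.

> **(H)** No circuit of size $N^c$ finds a minimum vertex cover in every graph on $d$ vertices.

If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then (H) holds for infinitely many $N$.

In the next two subsections, fix a good $\rho$, a set $\mathcal Q$ with $|\mathcal Q|\le Q$, and a BS $w$. Also fix all the bits except $b=(b_j^w)_{j\in\mathcal Q}$. "The cell" means the cell of $w$. Let $C(b)$ be the set of strong users in the cell at the base profile.

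### A. Transferring Control to One User

Choose a *leader* $m\in\mathcal Q$, and put $\mathcal Q'=\mathcal Q\setminus\{m\}$. We define profiles $P(B,y,\theta,\ell)$ with the following parameters:

- $B\subseteq\mathcal Q'$ is the set of *controlled* users;
- $y$ is an integer vector indexed by $\mathcal Q'$, with $|y_j|\le M$ for all $j$ and $y_j\in\{0,2\}$ for $j\notin B$;
- $\theta\in\{\xi,1\}$ and $\ell\in\{0,\dots,Q\}$.

The non-probe values of the strong users at BS $w$ are given in Table I, and those not listed are $0$. Everything else is as in the base profile. In particular, the profile depends on $b$ only through our choice of $y$.

**Table I. Values at BS $w$ in $P(B,y,\theta,\ell)$, for distinct $j,l\in\mathcal Q'$**

| Channel | Leader | User $j$, if $j\in B$ | User $j$, if $j\notin B$ |
|---|---|---|---|
| private channel of $j$ | $\theta$ | $M$ | $3M+y_j$ |
| control channel of $j$ | $2M-y_j$ | $4M$ | $0$ |
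| pair channel $\{j,l\}$ | $3M$ | $3M+\xi$ | $0$ |
| guard | $D$ | $0$ | $0$ |
| private channel of $m$ | $(\ell+1)D$ | $0$ | $0$ |

If the leader belongs to the cell $S$, it receives:

- the guard and its own private channel;
- the private channel of $j$, exactly when $j\notin S$;
- the control channel of $j$, exactly when $j\notin S\cap B$;
- the pair channel $\{j,l\}$, exactly when neither user is in $S\cap B$.

The report of a controlled user $j$ does not involve $y_j$, so the leader can vary $y_j$ unilaterally. The next lemma shows that members can be brought under control, and released, without changing the cell.

**Lemma 4.**

1. *If $S$ is the cell at the base profile and $m\in S$, then $S$ is the cell at $P(\emptyset,2b,\xi,0)$.*
2. *Let $S$ be the cell at $P(B,y,\xi,\ell)$, where $\ell<Q$. If $m,j\in S$ and $j\in\mathcal Q'\setminus B$, then $S$ is the cell at $P(B\cup\{j\},y,\xi,\ell+1)$.*
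3. *Let $S$ be the cell at $P(B,y,\theta,\ell)$. If $m,j\in S$, $j\in B$ and $y_j\in\{0,2\}$, then $S$ is the cell at $P(B\setminus\{j\},y,\theta,\ell)$.*

### B. A Short List of Possible Cells

Put $s=\lceil\sqrt{Qd\log(Q+1)}\,\rceil+1$. The following proposition is the main step. It says that $C(b)$ can be recovered from a short description even after the bits of all its members have been overwritten.

**Proposition 2.** *Assume (H). For each $b'\in\{0,1\}^{\mathcal Q}$ there is a list $\mathcal L(b')$ of at most $(Q+1)^{5s+1}$ subsets of $\mathcal Q$, such that*
$$C(b)\in\mathcal L(b')\quad\text{whenever $b$ and $b'$ agree outside $C(b)$.}$$

*Proof:* Every list will contain the empty set. Suppose that $C=C(b)$ is nonempty, and let $S$ be the cell at the base profile. Choose a leader $m\in C$, and put $B=C\setminus\{m\}$.

**Step 1) The leader stays in the cell.** By parts 1 and 2 of Lemma 4, $S$ is the cell at $P(B,2b,\xi,|B|)$. Increasing $\ell$ is a favorable move of the leader. Thus $S$ is also the cell at $P(B,2b,\xi,Q-1)$ and at $P(B,2b,\xi,Q)$.

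Start from $P(B,2b,\xi,Q-1)$. Let the leader increase $\ell$ to $Q$ and change its values in the first three rows of Table I to any regular values in $[0,3M]$. These rows contain at most $3Q^2$ channels, so
$$\Delta(X)\ge D-9MQ^2>1.$$
If the leader left the cell, we would have $\Delta(X')=0$, contradicting (1). The leader therefore belongs to the cell at all the profiles used in Steps 2 and 3.

**Step 2) The leader can produce few subsets of $B$.** Consider the profiles $P(B,y,1,Q)$ with $y_j\in\{0,2,4Q\}$ on $B$ and $y_j=2b_j$ outside $B$. Let $\mathcal H$ be the family of intersections of their cells with $B$.

We claim that $\mathcal H$ shatters no set of size $d$. Suppose otherwise. Then there is $V\subseteq B$ with $|V|=d$ such that every subset of $V$ equals $H\cap V$ for some $H\in\mathcal H$.

Given a graph $G$ on $V$, take $P(B,y,1,Q)$ with
$$y_j=-M\ \text{ on }V,\qquad y_j=0\ \text{ on }B\setminus V,\qquad y_j=2b_j\ \text{ outside }B.$$
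For each edge of $G$, lower the leader's value for the corresponding pair channel from $3M$ to $M$. Let $S_G$ be the resulting cell. For $A\subseteq V$, let $u(A)$ be the number of edges with no endpoint in $A$, and put $f(A)=|A|+2u(A)$.

Let $Z$ be a minimum vertex cover of $G$. Choose a vector $y^Z$, as in the definition of $\mathcal H$, whose cell meets $V$ in $Z$. Consider the leader's move from $P(B,y^Z,1,Q)$ to the profile built from $G$. At either profile, if the cell is $\tilde S$, the leader's bundle has $\Delta$-value
$$\text{constant}-Mf(\tilde S\cap V)-y^Z(\tilde S\cap B),$$
with the same constant. Since $0\le y^Z(\tilde S\cap B)\le4Q^2$, inequality (1) gives
$$Mf(S_G\cap V)\le M|Z|+4Q^2+2\xi<M(|Z|+1).$$
Hence $f(S_G\cap V)\le|Z|$. Adding one endpoint of each uncovered edge shows that $f(A)\ge|Z|+u(A)$ for every $A$. So $S_G\cap V$ is a minimum vertex cover.

Only the leader's gains on the pair channels of $V$ depend on $G$, and each takes one of two fixed values. Hardwiring all other gains gives a circuit that contradicts (H). This proves the claim.

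The Sauer–Shelah lemma [16] states that a family of subsets of an $n$-set that shatters no $d$-set has at most $\sum_{i<d}\binom ni$ members. Thus $|\mathcal H|\le(Q+1)^d$.

If $B$ is nonempty, draw $s$ elements of $B$ independently and uniformly. They miss a given subset of size at least $s$ with probability at most $e^{-s^2/Q}<(Q+1)^{-d}$. By a union bound, there is a set $I\subseteq B$ with $|I|\le s$ such that
$$H\in\mathcal H\ \text{ and }\ I\subseteq H\quad\Longrightarrow\quad|B\setminus H|<s.\tag{3}$$
If $B$ is empty, take $I=\emptyset$.

**Step 3) Overwriting the bits changes few strong members.** Let $b'$ agree with $b$ outside $C$. Define $y'_j=4Q$ for $j\in I$, and $y'_j=2b'_j$ for the other $j\in\mathcal Q'$. Let $S'$ be the cell at $P(B,y',1,Q)$. The strong users who have left and entered the cell are, respectively,
$$Y=B\setminus S',\qquad U=(S'\cap\mathcal Q')\setminus B.$$

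Passing from $P(B,2b,\xi,Q)$ to $P(B,y',1,Q)$ is a move of the leader alone. For this move,
$$\Delta(X')-\Delta(X)=(1-\xi)(|Y|-|U|)+\sum_{j\in Y}(2b_j-y'_j).$$
By (1),
$$(1-\xi)|U|+y'(Y)\le3|Y|+2\xi.\tag{4}$$
The right side is less than $4Q$, so $Y\cap I=\emptyset$. Since $S'\cap B\in\mathcal H$, property (3) gives $|Y|<s$. Then (4) gives $|U|\le3s$.

**Step 4) Recovering $C$.** Every user $j\in B\setminus(I\cup Y)$ belongs to $S'$ and has $y'_j\in\{0,2\}$. Release these users one at a time by part 3 of Lemma 4. It follows that $S'$ is the cell at
$$P(I\cup Y,\,y',\,1,\,Q).$$
This profile is determined by $b'$, $m$, $I$ and $Y$, without knowledge of $B$ or $b$. Moreover,
$$C=\big((S'\cap\mathcal Q)\setminus U\big)\cup Y.$$

Let $\mathcal L(b')$ consist of the empty set and all sets obtained by this formula from some $m\in\mathcal Q$ and $I,Y,U\subseteq\mathcal Q\setminus\{m\}$ with $|I|,|Y|\le s$ and $|U|\le3s$. Its size is at most $1+Q(Q+1)^{5s}\le(Q+1)^{5s+1}$. ∎

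### C. Proof of Theorem 1

Take a large $N$ that satisfies (H).

**Step 1) Strong users in one cell.** Keep the conditioning of Proposition 2, and let $b$ be random. For $A\subseteq\mathcal Q$, let $E_A$ be the event that some $b''$ agreeing with $b$ outside $A$ has $C(b'')=A$. This event depends only on the bits outside $A$. By Proposition 2,
$$\{C(b)=A\}\subseteq E_A\subseteq\{A\in\mathcal L(b)\}.$$

The variable $F_A=(1+\sigma)^{b(A)-(1+\sigma)\mu|A|}$ depends only on the bits inside $A$. It has mean at most $1$, because $\mathbb E(1+\sigma)^{b(A)}\le e^{\sigma\mu|A|}$ and $\sigma\le(1+\sigma)\log(1+\sigma)$. By independence,
$$\mathbb E F_{C(b)}\le\sum_A\Pr(E_A)\,\mathbb EF_A\le\mathbb E|\mathcal L(b)|\le(Q+1)^{5s+1}.$$
Jensen's inequality now gives
$$\mathbb E\,b(C(b))\le(1+\sigma)\mu\,\mathbb E|C(b)|+t,\qquad t=\frac{(5s+1)\log(Q+1)}{\log(1+\sigma)}.\tag{5}$$
The left side is the expected number of well placed strong users at BS $w$. For fixed $\epsilon$, we have $t=O(N^{0.16}\log^2N)$.

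**Step 2) All users.** Average (5) over the remaining bits and sum over the BSs. The cells are disjoint, so the expected number of well placed strong users is at most $(1+\sigma)\mu|\mathcal Q|+Wt$.

Next average over $\mathcal Q$. The Chernoff bound gives $\Pr(|\mathcal Q|>Q)\le e^{-Q/6}\le1/N$. So this expected number is at most
$$(1+\sigma)\mu qN+Wt+1.$$

Let $\Gamma$ be the number of well placed users of either kind. By Lemma 3,
$$\Pr(i\text{ is well placed})\le\Pr(i\text{ is well placed}\mid i\text{ is strong}).$$
Consequently,
$$\mathbb E\Gamma\le(1+\sigma)\mu N+\frac{Wt+1}{q}=(1+\sigma+o(1))\mu N.\tag{6}$$
The last equality holds because $W^2t/Q=O(N^{2/15+0.16-0.3}\log^2N)=o(1)$.

This bound is uniform over the coins and the good $\rho$. For each outcome of the coins, the other choices of $\rho$ contribute at most $N2^{-N}$. Thus (6) also holds after averaging over $\rho$ and the coins.

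**Step 3) Comparison with the optimum.** The mechanism's welfare is at most $\Gamma+(3M+2)|\mathcal Q|+1$, where the last term accounts for the probes. The middle term has mean $O(N^{0.9})=o(\mu N)$. Hence the expected welfare is at most $(1+\sigma+o(1))\mu N$.

Another association sends every user that has a bit equal to $1$ to a corresponding BS. With cell-efficient allocation, its expected welfare is at least
$$N\big(1-(1-\mu)^W\big)\ge(1-\sigma)W\mu N.$$
By part 3 of Lemma 1, the ratio of the mechanism's expected throughput to $\mathbb E\,\mathrm{OPT}$ is at most
$$\frac{1+\sigma+o(1)}{(1-\sigma)W}<\frac{1+\epsilon}{W}.$$
Some network in the support of the distribution therefore satisfies the theorem. ∎

## V. Discussions and Extensions

Each of the three requirements in Theorem 1 matters when $W$ is large. Without the time bound, the global VCG mechanism is cell-efficient and optimal. Without strategy-proofness, the algorithm of [3] gives a constant fraction and can be followed by optimal allocation in each cell.

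Now drop cell efficiency, and consider CA. Define a user's value for an arbitrary set of channels as the largest rate it can obtain from that set at one BS. This is a maximum of $W$ additive functions, and so is an XOS valuation. Value and demand queries are answered by scanning the BSs. For XOS valuations, [12, Theorem 2] gives a polynomial-time, universally strategy-proof mechanism that uses such queries and guarantees a fraction $\Omega(1/(\log\log(WK))^2)$.

To obtain a feasible outcome, keep only each user's channels at the BS that is best under its report. This preserves a truthful user's value and cannot increase a misreporting user's value. Thus, under CA with $W=\lfloor N^{1/15}\rfloor$ and $K=3N^2$, insisting on optimal cells raises the loss from $O((\log\log N)^2)$ to $\Omega(N^{1/15})$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Theorem 1 is a worst-case statement, and its networks use exponentially large gains. It does not determine the best guarantee for $W>N^{1/15}$, or for water-filling at bounded signal-to-noise ratio. It also does not cover mechanisms that are truthful only in expectation, such as those based on convex rounding [17].

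## VI. Conclusion

We determined what tractable, universally strategy-proof mechanisms can guarantee when every BS solves its own allocation problem optimally. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for $2\le W\le N^{1/15}$ they cannot improve on the best single BS by any constant factor. A constant guarantee in polynomial time requires either suboptimal allocation inside the cells or a weaker notion of truthfulness.

## VII. Appendix

### A. Proof of Lemma 1

Let $L=N^6$ and $\Lambda=N^9$. Encode each value $v$ by a fixed integer $g(v)$ within $1$ of $e^{L+\Lambda v}$. These integers have $O(N^{14})$ bits. The encoding is strictly increasing, because $e^L\xi>2$.

Under CA, part 1 is immediate. Under CAPA, let $g^k$ be the largest reported gain on channel $k$ in a nonempty cell. The unique optimal powers for these gains are
$$p^k=1+\frac1K\sum_{k'}\frac1{g^{k'}}-\frac1{g^k},$$
where the sum is over the channels of the BS. Indeed, these numbers satisfy $|p^k-1|\le2e^{-L}$, so they are positive, and they have a common water level.

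Any optimal solution remains optimal when each channel is reassigned to its best user. It must therefore use these powers. Since they are positive, it must already assign each channel to a best user. This proves part 1.

In both versions, a user with true value $v$ obtains from an assigned channel the rate
$$\log\big(1+g(v)p^k\big)=L+\Lambda v+O(e^{-L}),$$
whatever encoded values were reported. Put $t_i=(T_i-L|X_i|)/\Lambda$. The utility divided by $\Lambda$ is then $v_i(X_i)-t_i+O(Ke^{-L})$. The error is less than $\xi/2$, which proves part 2. Part 3 follows from $WKL/\Lambda=o(1)$. ∎

### B. Proof of Lemma 2

Fix a user $i$ and all the non-probe values of a regular profile. Condition on all of $\rho$ except $\rho_i=(\rho^w_{il})_{w,l}$. The reports of the other users are now fixed.

Consider all reports of $i$ that are regular for *some* choice of $\rho_i$. For each position $\pi$ reached by such a report, let $u_\pi$ be the largest value of $v_i(X)-t_i$ among the reports reaching $\pi$. Here $v_i$ uses the actual $\rho_i$. Then
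$$u_\pi=c_\pi+\rho_i(\Pi_\pi),$$
where $c_\pi$ does not depend on $\rho_i$, and $\Pi_\pi$ is the set of probes $(i,\cdot)$ received in position $\pi$.

Distinct positions have distinct sets $\Pi_\pi$. Condition on all coordinates of $\rho_i$ except one in their symmetric difference. This shows that, for $\pi\ne\pi'$,
$$\Pr\big(|u_\pi-u_{\pi'}|\le\delta\big)\le\frac{2\delta/\xi+1}{\kappa/\xi-1}\le\frac{4\delta}{\kappa}.$$

A profile has at most $3N^3W$ non-probe entries, each with $O(N^5)$ regular choices. There are at most $W2^N+1$ positions. So there are at most $2^{N^4}$ choices of the user, the non-probe values and the two positions. With probability at least $1-2^{N^4}\cdot4\delta/\kappa\ge1-2^{-N}$, none of these near-ties occurs.

Assume this, and consider a move that satisfies (2). Let $\pi,\pi'$ be the mover's positions before and after it, and let $t_i,t_i'$ be its payments. Put $u=v_i(X)-t_i$. The incentive constraint for type $v_i$ gives $u\le u_\pi\le u+\xi$ and $u_{\pi'}\le u+\xi$. The constraint for type $v_i'$, together with (2), gives
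$$u_{\pi'}\ge v_i(X')-t_i'\ge u-\xi-\delta/2.$$
Hence $|u_\pi-u_{\pi'}|\le\delta/2+2\xi<\delta$, and so $\pi=\pi'$. ∎

### C. Proof of Lemma 4

By Lemma 2, a move that is made by a member of the cell and satisfies (2) preserves the cell. All channels below belong to BS $w$.

**Part 1.** By a tiny move, the leader raises to $\xi$ its values on the channels in the first four rows of Table I. It now holds all the listed control and pair channels, the guard, and its own private channel. A favorable move raises its values on these channels to those of $P(\emptyset,2b,\xi,0)$.

**Part 2.** Write $P=P(B,y,\xi,\ell)$ and $P^+=P(B,y,\xi,\ell+1)$. Let $P^*$ be $P^+$ with the guard value of user $j$ raised to $D-1$.

*Step 1) The leader belongs to the cell at $P^*$.* Starting from $P$, the leader lowers its guard value to $\xi$ and raises its own private value by $D$. It holds both channels whenever it is in the cell. Thus $\Delta(X)=\xi$ and $\Delta(X')\in\{0,\xi\}$, and the cell remains $S$.

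User $j$ raises its guard value to $2\xi$ by a tiny move, and now holds the guard. It then raises this value to $D-1$ by a favorable move. The cell remains $S$.

Finally, the leader restores its guard value to $D$, which produces $P^*$. For this move, $\Delta(X)=0$. If the leader left the cell, then $\Delta(X')=0$, and Lemma 2 would say that its position is unchanged, a contradiction. So the leader is in the cell at $P^*$. In particular, the bundle $X^*$ of user $j$ at $P^*$ does not contain the guard.

*Step 2) User $j$ rises to just below the leader.* The cell at $P^+$ is $S$, since the move from $P$ is favorable. From $P^+$, let $j$ raise

- its control value to $2M-y_j-\xi$,
- its values on the pair channels $\{j,l\}\subseteq\mathcal Q'$ to $3M-\xi$, and
- its guard value to $\xi$.

Call this report $z$ and the resulting bundle $X_z$. The leader has a larger value on every raised channel.

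Suppose $X_z$ contains a raised channel. Then $j$ is in the cell and the leader is not, so $X_z$ contains the guard. Consider the move of $j$ from $z$ to its report in $P^*$. It raises only the guard value, and so
$$\Delta(X_z)\ge D-1-\xi-2M-3MQ>1,\qquad\Delta(X^*)\le0.$$
This contradicts (1).

Hence $X_z$ contains no raised channel. Neither does the bundle of $j$ at $P^+$, where the leader is in the cell. The move from $P^+$ to $z$ therefore has $\Delta(X)=\Delta(X')=0$, and the cell remains $S$.

*Step 3) User $j$ passes the leader.* By a tiny move, $j$ resets its guard value to $0$, sets its control value to $2M-y_j+\xi$, and sets its pair values to $3M+\xi$. Call this report $z'$.

Then $j$ changes its private value from $3M+y_j$ to $M$, and its control value to $4M$. Before and after this move, $j$ holds both channels whenever it is in the cell. The two changes sum to $-\xi$. Thus $\Delta(X)=-\xi$ and $\Delta(X')\in\{-\xi,0\}$, so the cell remains $S$. The profile is now $P(B\cup\{j\},y,\xi,\ell+1)$.

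**Part 3.** User $j$ first moves to the report $z'$ defined above. Here $\Delta(X)=\xi$ and $\Delta(X')\in\{0,\xi\}$, so the cell remains $S$. A tiny move then lowers its control value to $2M-y_j-\xi$ and its pair values to $3M-\xi$. Since the leader is in the cell, $j$ now holds none of these channels. Lowering these values to $0$ is therefore a favorable move, and it produces $P(B\setminus\{j\},y,\theta,\ell)$. ∎
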